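# Monotone Duality Mappings, Siegel Cones, and Analytic Characterizations of Symmetric and Homogeneous Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the duality mapping of an arbitrary pointed, closed convex cone with nonempty interior in $\mathbb R^n$. We prove that this mapping reverses the order if and only if the cone is symmetric. No homogeneity, self-duality or boundary regularity is assumed, and nothing is assumed about the inverse mapping. The same characterization holds for the gradients of the entropic and canonical barriers. Consequently, none of these three barriers has negative curvature on a nonsymmetric cone. For the universal barrier, negative curvature at a single point already forces symmetry. We then show that monotonicity of the duality mapping along one quadratically exposed ray characterizes the duals of Siegel cones. Finally, we prove a converse of Gindikin's product formula. A cone is homogeneous if and only if, along some flag of quotient cones, every characteristic function is a product of powers of the pivots.

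**Keywords:** self-concordant barriers, duality mapping, symmetric cones, homogeneous cones, Siegel cones, negative curvature

**AMS Subject Classification:** 90C25, 90C51, 52A20, 52A41, 17C50

## 1 Introduction

Every pointed, closed convex cone $K$ with nonempty interior has three intrinsically defined barriers. They are the universal barrier of Nesterov and Nemirovskii [14], the entropic barrier of Bubeck and Eldan [1], and the canonical barrier of Hildebrand [8] and Fox [4]. Güler [6] identified the first with the logarithm $\Phi_K$ of the characteristic function. Its negative gradient is the classical *duality mapping* $x\mapsto x^*$.

Long-step and superlinearly convergent interior-point methods ask more of a barrier than self-concordance. They use the fact that the Hessian decreases along directions in the cone, a property called *negative curvature*. Self-scaled barriers have it (Nesterov and Todd [15]), and so do hyperbolic barriers (Güler [7]). Nesterov and Tunçel [16] base their superlinear convergence theory on it. It is therefore natural to ask on which cones the three general constructions deliver this property.

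Truong and Tunçel [21] met a weaker property while looking for an analytic characterization of homogeneous cones. They showed that a self-dual cone whose duality mapping is an involution must be homogeneous, provided that also
$$\langle \Phi_K''(x)u,v\rangle\ge 0\quad\text{for all }x\in\operatorname{int}(K),\ u,v\in K. \tag{1}$$
This is condition (22) of [21]. It says that the duality mapping reverses the order.

We prove that (1) alone characterizes symmetric cones. Self-duality, the involutive property and homogeneity are all consequences of it.

The closest earlier results are those of Kai and Walsh. Kai [11] proved that a *homogeneous* cone is symmetric if and only if its duality mapping and the inverse mapping both reverse the order. Walsh [24] proved that only symmetric cones admit a bijection of degree $-1$ which reverses the order *in both directions*. In that situation the negative of the derivative is a linear isomorphism of cones, and this supplies automorphisms. One direction gives only an inclusion. Indeed, the gradient of every hyperbolic barrier reverses the order in one direction. We obtain the missing equality by comparing the barrier with the volumes of order intervals.

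The next section fixes notation and introduces the barriers to which our argument applies. Section 3 proves the main theorem. Section 4 treats negative curvature, Hilbert's metric, a variance inequality for convex bodies, and characteristic functions that are products of powers of polynomials. In Section 5 we apply the method to one ray at a time and obtain analytic characterizations of Siegel cones and of homogeneous cones. The latter uses a product formula instead of the involutive property proposed in [21]. We do not decide whether self-duality and the involutive property together imply (1).

## 2 Notation and Background

Throughout, $K\subset\mathbb R^n$ is a pointed, closed convex cone with nonempty interior, $n\ge2$, and $K^*$ is its dual. The cone is *homogeneous* if its linear automorphism group $\operatorname{Aut}(K)$ is transitive on $\operatorname{int}(K)$. It is *symmetric* if it is also self-dual for some inner product. We put
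$$\phi_K(x):=\int_{K^*}e^{-\langle s,x\rangle}ds,\qquad \Phi_K:=\ln\phi_K,\qquad x^*:=-\Phi_K'(x).$$
If the random vector $Y$ has density $e^{-\langle s,x\rangle}/\phi_K(x)$ on $K^*$, then
$$\mathbb E\,Y=x^*,\qquad \operatorname{Cov}(Y)=\Phi_K''(x). \tag{2}$$
Moreover $Y=\rho Z$, where $\rho$ has the Gamma distribution of shape $n$, and $Z$ is independent of $\rho$ and uniform on the base $\Delta_x:=\{s\in K^*:\langle s,x\rangle=1\}$. By [14, 6], there is a constant $C$ such that
$$|D^3\Phi_K(x)[g,g,g]|\le C\,\big(D^2\Phi_K(x)[g,g]\big)^{3/2}. \tag{3}$$

For $x\in K$ let
$$M(x):=\{g\in\mathbb R^n: x+g\in K,\ x-g\in K\}.$$
This order interval is compact, convex and symmetric about the origin. It is a translate of the Macbeath region [13] of $K$ at $x$. Its volume tends to zero as $x$ tends to a boundary point.

**Definition 2.1** *A* dominant barrier *for $K$ is a $\mathcal C^3$ function $F$ on $\operatorname{int}(K)$ with positive definite Hessian, such that $F(tx)=F(x)-n\ln t$ for $t>0$ and*
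$$\inf_{x\in\operatorname{int}(K)}e^{F(x)}\operatorname{vol}M(x)>0. \tag{4}$$

We do not require self-concordance. Logarithmic homogeneity gives
$$\langle -F'(x),x\rangle=n,\qquad F''(x)x=-F'(x),\qquad D^3F(x)[x,\cdot,\cdot]=-2D^2F(x). \tag{5}$$
Hence, if $u,v\in K$ and $u+v\in\operatorname{int}(K)$,
$$\frac{d^2}{dr^2}F(u+e^rv)=-e^r\,D^2F(u+e^rv)[u,v]. \tag{6}$$
For $u\in\operatorname{int}(K)$ we have $F(x+tu)\to-\infty$ as $t\to\infty$, so convexity gives $-F'(x)\in K^*$. Since $F'$ is an open mapping, in fact $-F'(x)\in\operatorname{int}(K^*)$.

The mapping $-F'$ reverses the orders defined by $K$ and $K^*$ exactly when
$$D^2F(x)[u,v]\ge0\quad\text{for all }x\in\operatorname{int}(K),\ u,v\in K. \tag{7}$$

The *entropic barrier* is $x\mapsto\sup_s\{-\langle s,x\rangle-\Phi_{K^*}(s)\}$. The *canonical barrier* is the convex solution of $\det F''=e^{2F}$ that tends to infinity at $\partial(K)$. It is self-concordant and logarithmically homogeneous with parameter $n$ [8, 4]. On a homogeneous cone, both differ from $\Phi_K$ by constants [6, 8].

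**Proposition 2.1** *The universal, entropic and canonical barriers are real analytic, dominant barriers.*

**Proof.** Analyticity follows, respectively, from the integral formula, the inverse function theorem and elliptic regularity. It remains to check (4).

Let $Q:=\{s\in K^*:\langle s,x\rangle\le1\}$. Then $\phi_K(x)=n!\operatorname{vol}Q$, and $M(x)$ contains the polar of $Q-Q$. The Rogers–Shephard inequality gives $\operatorname{vol}(Q-Q)\le4^n\operatorname{vol}Q$. By John's theorem, the product of the volumes of $Q-Q$ and its polar is at least a positive constant depending only on $n$. (See [20] for both facts.) This proves (4) for $\Phi_K$.

The centroid of the $(n-1)$-dimensional body $\Delta_x$ is $x^*/n$. Minkowski's inequality for the centroid [20] gives $(x^*-s)/(n-1)\in\Delta_x$ for all $s\in\Delta_x$. So if $z\in K$ and $\langle x^*,z\rangle\le1$, then $0\le\langle s,z\rangle\le1$ on $\Delta_x$, and hence $z\in M(x)$. Thus $\phi_{K^*}(x^*)\le n!\operatorname{vol}M(x)$. The entropic barrier is at least $-n-\Phi_{K^*}(x^*)$, so it satisfies (4).

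For the canonical barrier, $M(x)$ contains the Dikin ellipsoid $\{g:D^2F(x)[g,g]\le1\}$. Its volume is a constant multiple of $e^{-F(x)}$. $\square$

In particular, (4) holds whenever $F-\Phi_K$ is bounded below.

We say that a convex function $f$ has *quadratic support of slope $\sigma$ at $h$* if $f(h)$ is finite and, for some $\delta>0$,
$$f(h+k)\ge f(h)+\langle\sigma,k\rangle+\delta\|k\|^2\quad\text{for all }k. \tag{8}$$
We write $\hat f(\sigma):=\sup_h\{\langle\sigma,h\rangle-f(h)\}$. The next lemma is a standard consequence of Alexandrov's theorem, which states that a finite convex function has a second order expansion almost everywhere [2].

**Lemma 2.1** *Let $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex, with $f(h)\ge a\|h\|^2-b$ for some $a>0$ and $b$. Then for almost every $\sigma$, the function $f$ has quadratic support of slope $\sigma$ at some point.*

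**Proof.** The function $\hat f$ is finite. For almost every $\sigma$, putting $h:=\hat f'(\sigma)$, we have
$$\hat f(\sigma+\eta)\le\hat f(\sigma)+\langle h,\eta\rangle+C\|\eta\|^2$$
for some $C>0$ and all small $\eta$. Fenchel's inequality then gives
$$f(h+k)-f(h)-\langle\sigma,k\rangle\ge\langle\eta,k\rangle-C\|\eta\|^2.$$
Taking $\eta=k/(2C)$ proves (8) for small $k$. Convexity extends it, with a smaller $\delta$, to any bounded set of $k$. The growth hypothesis covers large $k$. $\square$

## 3 Order-reversing barriers and symmetric cones

### 3.1 Geometry of a cone along a boundary ray

Fix a nonzero $v\in\partial(K)$ and define
$$N:=K^*\cap v^\perp,\qquad E:=\operatorname{span}N,\qquad H:=(E+\mathbb Rv)^\perp,\qquad \alpha:=1+\tfrac12\dim H.$$
Let $\pi$ and $\pi_H$ be the orthogonal projections onto $E$ and $H$. We write $(c,h,t)$ for $c+h+tv$, where $c\in E$ and $h\in H$.

The *quotient cone* $K_v\subset E$ is the dual of $N$ within $E$. It is pointed and has nonempty interior in $E$. Intrinsically, it is the closure of the image of $K$ in $\mathbb R^n/N^\perp$.

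Clearly $\pi$ maps $\operatorname{int}(K)$ into $\operatorname{int}(K_v)$. Conversely, let $c\in\operatorname{int}(K_v)$ and $h\in H$. On the unit vectors of $K^*$, the functional $c+h$ is positive near $N$, while $v$ is bounded away from zero elsewhere. So $(c,h,t)\in\operatorname{int}(K)$ for large $t$. Therefore
$$\operatorname{int}(K)=\{(c,h,t):c\in\operatorname{int}(K_v),\ t>f_c(h)\}, \tag{9}$$
where each $f_c:H\to\mathbb R$ is finite and convex. For $x=(c,h,t)\in\operatorname{int}(K)$ we put
$$\lambda_v(x):=\max\{\tau:x-\tau v\in K\}=t-f_c(h).$$
This function is concave, homogeneous of degree one, and nondecreasing in the order of $K$.

**Definition 3.1** *The vector $v$ is* quadratically exposed *if some $s\in N$ satisfies*
$$\langle s,z\rangle\,\|z\|\ge\operatorname{dist}(z,\mathbb Rv)^2\quad\text{for all }z\in K.$$

This property is invariant under linear isomorphisms.

Fix $\bar s\in\operatorname{int}(K^*)$. Let $\Delta:=\{z\in K:\langle\bar s,z\rangle=1\}$, and put
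$$\mu(w):=\min_{z\in\Delta}\langle w,z\rangle,\qquad s(w):=w-\mu(w)\bar s. \tag{10}$$
The map $w\mapsto(s(w),\mu(w))$ is a homeomorphism of $\mathbb R^n$ onto $\partial(K^*)\times\mathbb R$.

**Lemma 3.1**

(a) *The points of $\partial(K^*)$ orthogonal to some quadratically exposed vector are dense in $\partial(K^*)$. The cone $K$ is the closed conic hull of its quadratically exposed vectors.*

(b) *If $v$ is quadratically exposed, then every $f_c$ satisfies the hypothesis of Lemma 2.1.*

**Proof.** Apply Lemma 2.1 to the function that is $0$ on $\Delta$ and $+\infty$ elsewhere. For almost every $w$ we obtain $v\in\Delta$ and $\delta>0$ with
$$\langle s(w),z\rangle=\langle w,z-v\rangle\ge\delta\|z-v\|^2\quad\text{for all }z\in\Delta.$$
Homogenizing shows that $v$ is quadratically exposed. It is orthogonal to $s(w)$, which proves the density. Also, the support functions of $\Delta$ and of its set of quadratically exposed points agree almost everywhere, hence everywhere. This proves (a).

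For (b), take $z=(c,h,f_c(h))$ in Definition 3.1. We get $\langle s,c\rangle\|z\|\ge\|h\|^2$, so $|f_c(h)|\ge a\|h\|^2$ for some $a>0$ and all large $h$. Since $f_c$ has an affine minorant, the absolute value can be dropped. $\square$

### 3.2 A volume estimate and its consequences

The next lemma is the central step. An inequality for the Hessian makes a certain function of one variable concave, and (4) bounds that function from below.

**Lemma 3.2** *Let $F$ be a dominant barrier and let $v\in\partial(K)$ be nonzero. Suppose that $f_c$ has quadratic support of slope $\sigma$ at $h$, and put $u:=(c,h,f_c(h))$. If $D^2F(u+tv)[u,v]\ge0$ for all $t>0$, then*

(a) *$F(u+tv)=F(u+v)-\alpha\ln t$ and $D^2F(u+tv)[u,v]=0$ for all $t>0$;*

(b) *$\sigma$ is the only subgradient of $f_c$ at $h$;*

(c) *$\pi(M(u))$ is a neighbourhood of the origin in $E$.*

**Proof.** Write $M_t:=M(u+tv)$ and $W:=H+\mathbb Rv$. By Brunn's theorem, the central section of $M_t$ is the largest of its sections parallel to $W$. Hence
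$$\operatorname{vol}M_t\le\operatorname{vol}_E(\pi M_t)\,\operatorname{vol}_W(M_t\cap W). \tag{11}$$
The set $\pi M_t$ lies in $(K_v-c)\cap(c-K_v)$, which is bounded and independent of $t$.

Let $k\in H$ and $k+\tau v\in M_t$. Then $f_c(h\pm k)\le f_c(h)+t\pm\tau$, and (8) yields
$$\delta\|k\|^2+|\tau-\langle\sigma,k\rangle|\le t.$$
Thus both $\operatorname{vol}_W(M_t\cap W)$ and $\operatorname{vol}M_t$ are at most $Ct^\alpha$, for all $t>0$.

By (4), the function $r\mapsto F(u+e^rv)+\alpha r$ is therefore bounded below on $\mathbb R$. By (6) it is concave. So it is constant, which proves (a).

Using (4) once more, we get $\operatorname{vol}M_t\ge C^{-1}t^\alpha$. If $\sigma'\neq\sigma$ were another subgradient, we would also have $|\tau-\langle\sigma',k\rangle|\le t$, and so $|\langle\sigma-\sigma',k\rangle|\le2t$. This would give $\operatorname{vol}M_t=O(t^{\alpha+1/2})$ as $t\to0$, a contradiction. This proves (b).

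Finally, (11) shows that $\operatorname{vol}_E(\pi M_t)$ is bounded away from zero. As $t\downarrow0$, the compact sets $\pi M_t$ decrease to $\pi M(u)$. That set is convex, symmetric and of positive volume, which proves (c). $\square$

The lemma applies only at special boundary points. We now pass to all of them.

**Proposition 3.1** *Let $F$ be a dominant barrier and let $v$ be quadratically exposed. Assume one of the following:*

(A) *$F$ satisfies (7);*

(B) *$F$ is real analytic, and $D^2F(u+tv)[u,v]\ge0$ whenever $u\in K$, $t>0$ and $u+tv\in\operatorname{int}(K)$.*

*Then*
$$\langle-F'(x),v\rangle=\frac{\alpha}{\lambda_v(x)}\quad\text{for all }x\in\operatorname{int}(K). \tag{12}$$
*Under* (A), *each $f_c$ has quadratic support at a dense set of points.*

**Proof.** Fix $c$ and write $u(h):=(c,h,f_c(h))$. Call $h$ *good* if $f_c$ has quadratic support there. For (12) it suffices to prove the conclusion of Lemma 3.2(a) at every $h$. If $H=\{0\}$, the only point is good. So assume $H\ne\{0\}$.

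We use the following observation twice. If $\langle s,v\rangle=\alpha$ and $s$ is nonnegative on $K-u(h)$, then $-\pi_H(s)/\alpha$ is a subgradient of $f_c$ at $h$.

Assume (A). Take any $h'\in H$ and a subgradient $\sigma$ at $h'$. By Lemmas 2.1 and 3.1(b), there are $\sigma_k\to\sigma$ such that $f_c$ has quadratic support of slope $\sigma_k$ at some $h_k$. The growth of $f_c$ makes the $h_k$ bounded, so we may assume $h_k\to h$.

Let $A_k:=F''(u(h_k)+v)$. By (7), $A_kv\in K^*$. Lemma 3.2(a),(b) and the observation give
$$\langle A_kv,u(h_k)\rangle=0,\qquad\langle A_kv,v\rangle=\alpha,\qquad\pi_H(A_kv)=-\alpha\sigma_k.$$
These relations pass to the limit $A:=F''(u(h)+v)$. Hence
$$0\le\langle Av,u(h')\rangle=\alpha\big(f_c(h')-f_c(h)-\langle\sigma,h'-h\rangle\big)\le0.$$
So $Au(h)$ and $Au(h')$, which lie in $K^*$ by (7), both lie in $N$. But $u(h')-u(h)$ is orthogonal to $N$. Since $A$ is positive definite, $h'=h$. Thus the good points are dense, and Lemma 3.2(a) extends to all points by continuity.

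Assume (B), and put $\Gamma(z):=D^2F(z+v)[z,v]$. This function is smooth near each $u(h)$ and nonnegative on the nearby part of $K$. If $h$ is good, Lemma 3.2(a) gives
$$\Gamma(u(h)+\tau v)=\frac{\alpha\tau}{(1+\tau)^2}.$$
So $\Gamma(u(h))=0$, and the observation applies to $s=\Gamma'(u(h))$. By Lemmas 3.2(b) and 2.1, the locally Lipschitz map
$$h\mapsto-\pi_H\big(\Gamma'(u(h))\big)/\alpha$$
takes the good points onto a set of full measure in $H$. Hence the good points do not form a null set.

The analytic function $D^2(e^{-F/\alpha})[v,v]$ vanishes on the half-line above every good point. It therefore vanishes on the whole connected open set $\{(h,t):t>f_c(h)\}$. So $e^{-F(u(h)+tv)/\alpha}$ is affine in $t$ for every $h$. By (4) it tends to $0$ with $t$, so it is proportional to $t$. $\square$

### 3.3 Construction of automorphisms

The operators $L_a$ below are the multiplications of the algebra that Koecher and Vinberg attach to the third derivative of $\Phi_K$ (see [22]).

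**Lemma 3.3** *Let $F$ be a dominant barrier, $x\in\operatorname{int}(K)$ and $A:=F''(x)$. Suppose that for every $s$ in a dense subset of $\partial(K^*)$ there is a nonzero $v\in K$ with*
$$\langle s,v\rangle=0,\qquad D^3F(x)[v,A^{-1}s,\cdot]=0. \tag{13}$$
*Then $K$ is symmetric.*

**Proof.** For $a\in\mathbb R^n$ define $L_a$ by
$$\langle AL_ag,g'\rangle=-\tfrac12D^3F(x)[a,g,g'].$$
Then $AL_a=L_a^TA$, and $L_ax=a$ by (5). Condition (13) gives $\langle s,L_av\rangle=0$. We first show that
$$s\in K^*,\ z\in K,\ \langle s,z\rangle=0\quad\Longrightarrow\quad\langle s,L_az\rangle=0. \tag{14}$$

We may take $z\in\Delta$. Let $g$ be either of $\pm L_a^Ts$. By the homeomorphism following (10), we can choose $g_k\to g$ such that, for $w_k:=s+g_k/k$, the point $s(w_k)$ lies in the given dense set. Let $v_k\in\Delta$ be the corresponding vectors, and assume $v_k\to\bar v$. Since $s(w_k)\to s$, we have $\langle g,\bar v\rangle=0$.

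The point $v_k$ minimizes $w_k$ over $\Delta$. Hence
$$\langle g_k,v_k\rangle\le k\langle w_k,v_k\rangle\le k\langle w_k,z\rangle=\langle g_k,z\rangle.$$
In the limit, $\langle g,z\rangle\ge0$. The two choices of sign prove (14).

Schneider and Vidyasagar [19] proved that $e^{L}(K)\subseteq K$ if $\langle s,Lz\rangle\ge0$ for all orthogonal $s\in K^*$ and $z\in K$. Applied to $\pm L_a$, this gives $e^{L_a}\in\operatorname{Aut}(K)$. Because $AL_a=L_a^TA$, the maps $e^{L_a}$ also preserve the cone $\tilde K:=A^{-1}(K^*)$. Its interior contains $x$, since $Ax=-F'(x)$.

Let $O$ be the orbit of $x$ under the group generated by these maps. The derivative of $a\mapsto e^{L_a}x$ at $0$ is the identity, so $O$ is open. Let $C$ be either $K$ or $\tilde K$. For some $\epsilon>0$, the inclusion
$$\{z:\ z-(1-\epsilon)y\in C,\ (1+\epsilon)y-z\in C\}\subseteq O$$
holds for $y=x$, and then by invariance for all $y\in O$. If $y_k\in O$ converge to $z\in\operatorname{int}(C)$, then $z$ belongs to this set for $y=y_k$ and large $k$. So $O$ is closed in $\operatorname{int}(C)$, and $O=\operatorname{int}(C)$.

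Thus $K$ is homogeneous and $K=\tilde K$. The latter says that $K$ is self-dual for the inner product $\langle A\cdot,\cdot\rangle$. $\square$

We can now prove the main result.

**Theorem 3.1** *Let $F$ be a dominant barrier for $K$. Then $-F'$ reverses the order if and only if $K$ is symmetric and $F-\Phi_K$ is constant. In particular, (1) holds if and only if $K$ is symmetric.*

**Proof.** If $K$ is symmetric, then $\Phi_K''(x)$ maps $K$ onto $K^*$ (Rothaus [17]; see also [21, Theorem 5.1]). So (1) holds.

Conversely, assume (7), and let $v$ be quadratically exposed. We claim that
$$D^3F(x)\big[v,F''(x)^{-1}s,\cdot\,\big]=0\quad\text{for all }x\in\operatorname{int}(K),\ s\in E. \tag{15}$$
By Proposition 3.1 and continuity, we may assume $x=u+tv$ with $u$ as in Lemma 3.2. Put $A:=F''(x)$, and let $g\in M(u)$.

The two numbers $D^2F(x)[u\pm g,v]$ are nonnegative, and their sum is zero by Lemma 3.2(a). So both vanish. This has two consequences. First, $A(u\pm g)\in N$, whence $Ag\in E$. Second, $x$ minimizes the nonnegative functions $y\mapsto D^2F(y)[u\pm g,v]$, whence $D^3F(x)[v,g,\cdot]=0$.

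By Lemma 3.2(c), the span of $M(u)$ has dimension at least $\dim E$. So $A$ maps this span onto $E$, and (15) follows. By Lemmas 3.1(a) and 3.3, $K$ is symmetric.

Now $\Phi_K$ satisfies (7) as well, so (12) holds for both $F$ and $\Phi_K$. The quadratically exposed vectors span $\mathbb R^n$, hence $F'=\Phi_K'$. $\square$

**Remark 3.1** Condition (4) cannot be omitted, as hyperbolic barriers on nonsymmetric cones show. The theorem restricts such barriers. If $K$ is not symmetric and a $\vartheta$-normal barrier $F$ satisfies (7), then $\frac n\vartheta F-\Phi_K$ is unbounded below.

## 4 Negative Curvature and Related Properties

### 4.1 Equivalent conditions

Following [16], $F$ has *negative curvature at $x$* if $D^3F(x)[u,g,g]\le0$ for all $u\in K$ and $g\in\mathbb R^n$. *Hilbert's projective distance* between two interior points $x,y$ of a cone is the least value of $\ln(\gamma/\beta)$ over all $\beta,\gamma>0$ with $\beta x\le y\le\gamma x$ in the order of that cone.

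**Theorem 4.1** *Let $F$ be the universal, entropic or canonical barrier of $K$. The following are equivalent:*

(a) *$K$ is symmetric;*

(b) *$F$ has negative curvature at every point;*

(c) *$-F'$ reverses the order;*

(d) *$-F':\operatorname{int}(K)\to\operatorname{int}(K^*)$ is nonexpansive for Hilbert's projective distance;*

(e) *$D^2F(u+v)[u,v]\ge0$ whenever $u,v\in K$ and $u+v\in\operatorname{int}(K)$.*

*The same holds for any real analytic, dominant barrier $F$, if we add to* (a) *that $F-\Phi_K$ is constant.*

**Proof.** Write $J:=-F'$. Under (a), $F$ is self-scaled [6], so (b) holds [15, 16].

Assume (b), and let $v\in K$ and $u\in\operatorname{int}(K)$. The function $t\mapsto\langle J(x+tu),v\rangle$ is convex and tends to $0$ as $t\to\infty$. So it is nonincreasing, which gives (c).

Under (c), $\beta x\le y\le\gamma x$ implies $\gamma^{-1}J(x)\le J(y)\le\beta^{-1}J(x)$. This gives (d).

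Assume (d), and let $u,v$ in (e) be nonzero. Put $x_r:=u+e^rv$ and $b(r):=\langle J(x_r),e^rv\rangle$. Then $\langle J(x_r),u\rangle=n-b(r)$. For $r>0$ the distance from $x_0$ to $x_r$ is at most $r$. Hence
$$\frac{n-b(r)}{n-b(0)}=\frac{\langle J(x_r),u\rangle}{\langle J(x_0),u\rangle}\le e^r\,\frac{\langle J(x_r),v\rangle}{\langle J(x_0),v\rangle}=\frac{b(r)}{b(0)}.$$
So $b(r)\ge b(0)$. By (6), $D^2F(u+v)[u,v]=b'(0)\ge0$, which is (e).

Finally, (e) implies (12) for every quadratically exposed $v$, by case (B) of Proposition 3.1. The right-hand side of (12) is nonincreasing in the order of $K$, so $F''(x)v\in K^*$. Lemma 3.1(a) extends this to all $v\in K$. Now Theorem 3.1 gives (a). $\square$

The long-step Hessian estimate of [15, 7] includes the inequality $F''(x+u)\preceq F''(x)$ for $u\in K$. It therefore fails for all three barriers on every nonsymmetric cone.

Condition (e) has an elementary geometric meaning.

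**Corollary 4.1** *The cone $K$ is symmetric if and only if*
$$(n+1)\operatorname{Var}(\ell)\le(\max\ell-\mathbb E\,\ell)(\mathbb E\,\ell-\min\ell)$$
*for every base $\Delta_x$ of $K^*$, equipped with the uniform distribution, and every affine function $\ell$ on it.*

**Proof.** The affine functions on $\Delta_x$ with values in $[0,1]$ are the functions $\ell=\langle\cdot,u\rangle$ with $u,\,x-u\in K$. Let $m:=\mathbb E\,\ell$. From (2), $\mathbb E\rho=n$ and $\mathbb E\rho^2=n(n+1)$, we obtain
$$D^2\Phi_K(x)[u,x-u]=n\big(m(1-m)-(n+1)\operatorname{Var}(\ell)\big).$$
After rescaling $\ell$, the stated inequality is thus equivalent to (e). $\square$

The function $\phi_K$ extends holomorphically to the tube $\operatorname{int}(K)+i\mathbb R^n$. Among homogeneous cones, Kai and Nomura [12] characterized the symmetric ones by the duality mapping taking this tube onto the dual tube. Part (c) below needs neither homogeneity nor surjectivity. For other recent work on powers of hyperbolic polynomials and Jordan algebras, see Wei [25].

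**Corollary 4.2** *The following are equivalent:*

(a) *$K$ is symmetric;*

(b) *$\phi_K=\prod_{j=1}^m p_j^{-\gamma_j}$, where $\gamma_j>0$ and the $p_j$ are real homogeneous polynomials, positive on $\operatorname{int}(K)$;*

(c) *$\phi_K$ has no zero in the tube, and $-\phi_K'/\phi_K$ maps the tube into $K^*+i\mathbb R^n$.*

**Proof.** That (a) implies (b) and (c) is classical [3].

Assume (b). The identity $|\phi_K|^2\prod|p_j|^{2\gamma_j}=1$ holds near real points. It continues analytically to the complement of the zeros of the $p_j$, which is connected and dense in the tube. By continuity, there are no such zeros.

Let $u,v\in K$ with $u+v\in\operatorname{int}(K)$, and let $t=|t|e^{i\theta}\ne0$ with $|\theta|<\pi$. Then $e^{-i\theta/2}(u+tv)$ lies in the tube. So all roots of $t\mapsto p_j(u+tv)$ are real and nonpositive, and its coefficients are nonnegative. Hence $\ln p_j(u+e^rv)$ is convex in $r$. By (6), condition (e) of Theorem 4.1 holds.

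Assume (c), and let $z:=x+i\epsilon u$ with $x,u\in\operatorname{int}(K)$ and $\epsilon>0$. The points $e^{-i\theta}z$, $0\le\theta\le\pi/2$, lie in the tube, so homogeneity gives $(-iz)^*=iz^*$. The real part of this vector lies in $K^*$ and equals $\epsilon\Phi_K''(x)u+o(\epsilon)$. Thus (1) holds. $\square$

### 4.2 Negative curvature at one point

For the universal barrier, condition (b) of Theorem 4.1 need only be checked once.

**Theorem 4.2** *If $\Phi_K$ has negative curvature at one point $x\in\operatorname{int}(K)$, then $K$ is symmetric.*

**Proof.** Put $A:=\Phi_K''(x)$, and define a quadratic vector field $\xi$ by
$$\langle\xi(s),u\rangle:=-D^3\Phi_K(x)[u,A^{-1}s,A^{-1}s].$$
By hypothesis, $\xi$ takes values in $K^*$. For almost every $s\in\partial(K^*)$, the inner unit normal $\nu(s)$ exists, lies in $K$ and is orthogonal to $s$. The divergence theorem gives
$$\int_{\partial(K^*)}\langle\xi(s),\nu(s)\rangle e^{-\langle s,x\rangle}\,dS=\phi_K(x)\,\mathbb E\big[\langle\xi(Y),x\rangle-\operatorname{div}\xi(Y)\big].$$

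We show that the right-hand side is zero. By (5), $\langle\xi(s),x\rangle=2\langle A^{-1}s,s\rangle$. By (2), its expectation is
$$2\langle A^{-1}x^*,x^*\rangle+2\operatorname{tr}(I)=4n.$$
The function $\operatorname{div}\xi$ is linear, so its expectation is its value at $x^*=Ax$. By (5), $\xi'(Ax)=4I$. So this expectation is also $4n$.

The nonnegative integrand on the left therefore vanishes almost everywhere. Since the form $D^3\Phi_K(x)[\nu(s),\cdot,\cdot]$ is semidefinite, $A^{-1}s$ lies in its kernel. This is (13), and Lemma 3.3 applies. $\square$

**Remark 4.1** In contrast, the inequality in (1) can hold for all $x$ in an open subset of a nonsymmetric cone. Let $K^*\subset\mathbb R^3$ be the cone over a centred regular pentagon of circumradius $1$ at height $1$, and let $x:=(1,0,0)$. For points $(1,a),(1,b)\in K$, formula (2) gives
$$D^2\Phi_K(x)[(1,a),(1,b)]=3+(2+\cos72^\circ)\langle a,b\rangle\ge3-\frac{2+\cos72^\circ}{\cos36^\circ}>0.$$

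## 5 Siegel Cones and Homogeneity

### 5.1 Monotonicity along one ray

We use the notation of Section 3.1. Let $U$ be a linear map from $E$ to the symmetric operators on $H$, positive definite on $\operatorname{int}(K_v)$. Define $B:H\times H\to E$ by $\langle B(\xi,\xi'),c\rangle=\langle U(c)\xi,\xi'\rangle$. The *Siegel cone* of $N$ and $B$ is
$$SC(N,B):=\operatorname{cl}\{(\eta,\xi,\tau):\tau>0,\ \eta-B(\xi,\xi)/\tau\in N\}.$$
Neither $N$ nor $B$ is assumed homogeneous. Under the pairing $\langle\eta,c\rangle+2\langle\xi,h\rangle+\tau t$, minimization over $h$ shows that $SC(N,B)$ is dual to the cone (9) with
$$f_c(h)=\langle U(c)^{-1}h,h\rangle. \tag{16}$$
This is the construction of Rothaus [18]. The next theorem recognizes it from the duality mapping.

**Theorem 5.1** *For a nonzero $v\in\partial(K)$, the following are equivalent:*

(a) *$v$ is quadratically exposed, and $\Phi_K''(x)v\in K^*$ for all $x\in\operatorname{int}(K)$;*

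(b) *$\langle x^*,v\rangle\,\lambda_v(x)$ is constant on $\operatorname{int}(K)$;*

(c) *after shifting $h$ and $t$ by linear functions of $c$, formula (16) holds for some $U$ as above.*

*In that case, for some constant $C>0$,*
$$\phi_K(x)=C\,\phi_{K_v}(c)\,\det U(c)^{-1/2}\,\lambda_v(x)^{-\alpha}. \tag{17}$$

**Proof.** Case (B) of Proposition 3.1 shows that (a) implies (b).

Assume (b), with constant $\gamma>0$. Then $\lambda_v$ is smooth, and $\Theta:=\Phi_K+\gamma\ln\lambda_v$ is constant along $v$. As $t\to\infty$, the vector $(x+tv)^*$ tends to $-\Theta'(x)$, which therefore lies in $K^*\cap v^\perp=N$. So $\Theta$ depends only on $c$:
$$\Phi_K(c,h,t)=\Theta(c)-\gamma\ln\big(t-f_c(h)\big).$$

For $k\in H$, differentiate in the direction $k+\langle f_c'(h),k\rangle v$. The second and third derivatives of $\Phi_K$ are
$$\frac{\gamma\,D^2f_c(h)[k,k]}{\lambda_v}\qquad\text{and}\qquad\frac{\gamma\,D^3f_c(h)[k,k,k]}{\lambda_v}.$$
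The first shows that $D^2f_c$ is positive definite. Substituting both in (3) and letting $t\to\infty$ gives $D^3f_c=0$. Thus $f_c$ is a strictly convex quadratic polynomial, and so is $\hat f_c$.

Next we show that $\hat f_c(\sigma)$ is linear in $c$. Fix $c$ and $\sigma$, choose $h$ with $f_c'(h)=\sigma$, and put $u:=(c,h,f_c(h))$. By (6) and the formula for $\Phi_K$, Lemma 3.2 applies at $u$.

Since $\lambda_v$ is concave and homogeneous, $s:=\lambda_v'(u+v)$ lies in $K^*$. It satisfies $\langle s,v\rangle=1$, $\langle s,u\rangle=0$ and $\pi_H(s)=-\sigma$. For $c'\in\operatorname{int}(K_v)$,
$$\min\{\langle s,z\rangle:z\in K,\ \pi(z)=c'\}=\langle s,c'\rangle-\hat f_{c'}(\sigma).$$
Now $s$ vanishes on $u+M(u)$. By Lemma 3.2(c), the minimum is therefore zero for all $c'$ near $c$. So $c\mapsto\hat f_c(\sigma)$ is locally linear, and hence linear, on $\operatorname{int}(K_v)$.

We conclude that
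$$\hat f_c(\sigma)=\tfrac14\langle U(c)\sigma,\sigma\rangle+\langle Sc,\sigma\rangle-\langle b,c\rangle$$
for some linear maps $U,S$ and some $b\in E$. Taking conjugates gives
$$f_c(h)=\langle U(c)^{-1}(h-Sc),h-Sc\rangle+\langle b,c\rangle,$$
which is (c).

Assume (c). Integrating over $SC(N,B)$, successively in $\eta$, $\xi$ and $\tau$, gives (17). This calculation is well known; compare [6, 10]. It follows that $\langle x^*,v\rangle=\alpha/\lambda_v(x)$, which is nonincreasing in the order of $K$. So $\Phi_K''(x)v\in K^*$.

Finally, take $s$ in the relative interior of $N$. For $z=(c,h,t)\in K$ we have $\|c\|\le C\langle s,z\rangle$ and $\|h\|^2\le t\,\|U(c)\|$. Hence $\|c\|^2+\|h\|^2\le C'\langle s,z\rangle\|z\|$, and $v$ is quadratically exposed. $\square$

### 5.2 An analytic characterization of homogeneous cones

A *flag* of $K$ is a sequence of cones $K=K_r,K_{r-1},\dots,K_1$, together with nonzero vectors $v_j\in K_j$, such that:

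- for $j\ge2$, the vector $v_j$ lies in the relative boundary of $K_j$, and $K_{j-1}=(K_j)_{v_j}$;
- $K_1$ is the ray generated by $v_1$.

Every cone has flags, and linear isomorphisms carry flags to flags. The *pivot* $\lambda_j(x)$ is the largest $\tau$ such that the projection of $x$ to $K_j$, minus $\tau v_j$, lies in $K_j$. For positive semidefinite matrices with the flag of leading submatrices, these are the pivots of the Cholesky factorization. A *monomial* is a positive constant times a product of real powers of the pivots.

Gindikin [5] showed that the characteristic function of a homogeneous cone is a monomial. We prove a converse.

**Theorem 5.2** *The cone $K$ is homogeneous if and only if it has a flag such that, for every $j$, the function $\phi_{K_j}$ is a monomial in $\lambda_1,\dots,\lambda_j$.*

**Proof.** Necessity is classical, and we recall the reason. By Ishi [9], a homogeneous cone is isomorphic to the cone of positive semidefinite matrices in a certain space of symmetric $r\times r$ block matrices. The diagonal blocks are scalar, and the other blocks range over prescribed subspaces. The lower triangular matrices $T$ of the same pattern, with positive diagonal, form a group acting transitively by $X\mapsto TXT^T$.

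Let $K_j$ be the cone of leading $j\times j$ block submatrices, and let $v_j$ be the identity in the $j$-th diagonal block. Any bordering of a positive definite matrix becomes positive definite when the new diagonal block is large. Hence $K_{j-1}=(K_j)_{v_j}$, and we have a flag.

The pivots of $TT^T$ are the squares of the diagonal scalars of $T$. The ratio $\phi_{K_j}(I)/\phi_{K_j}(TT^T)$ is the determinant of the action of $T$. This is $1$ for unipotent $T$, and a monomial for diagonal $T$. So $\phi_{K_j}$ is a monomial.

For sufficiency, note that $\lambda_1,\dots,\lambda_{j-1}$ are constant along $v_j$. So for $j\ge2$, the pair $(K_j,v_j)$ satisfies condition (b) of Theorem 5.1. We may therefore use coordinates in which $K_j$ is given by (16), with some $U_j$. By (17), $\det U_j$ is a monomial on $K_{j-1}$.

Define base points $x^{(1)}:=v_1$ and $x^{(j)}:=(x^{(j-1)},0,1)$. Choose the coordinates $h$ so that $U_j(x^{(j-1)})=I$. A *monomial pencil* on $K_j$ is a linear map $P$ into symmetric matrices that is positive definite on $\operatorname{int}(K_j)$, satisfies $P(x^{(j)})=I$, and has a monomial determinant. We allow matrices of order zero, so the following claim implies homogeneity.

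*Claim. Let $P$ be a monomial pencil on $K_j$, and let $x\in\operatorname{int}(K_j)$. Then there are $g\in\operatorname{Aut}(K_j)$ and a matrix $G$ in the algebra generated by the values of $P$, such that $gx^{(j)}=x$ and $P(gz)=GP(z)G^T$ for all $z$.*

For $j=1$ we have $P(tv_1)=tI$, and the claim is clear. Let $j\ge2$, assume the claim for $j-1$, and write $U:=U_j$, $v:=v_j$ and $\bar c:=x^{(j-1)}$.

We first find a normal form for $P$. Let $m$ be the exponent of $\lambda_j$ in $\det P$. For $u=(c,h,f_c(h))$ with $c\in\operatorname{int}(K_{j-1})$, the polynomial $\det(P(u)+tP(v))$ is a multiple of $t^m$. Diagonalizing the two semidefinite matrices simultaneously, we see that
$$\operatorname{rank}P(v)=\dim\ker P(u)=m.$$
For $u=(\bar c,0,0)$ their sum is $I$, so they are complementary orthogonal projections. In a corresponding orthonormal basis,
$$P(c,h,t)=\begin{pmatrix}Q(c)&R(h)\\R(h)^T&tI_m\end{pmatrix}. \tag{18}$$

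To verify (18), note that for $c\in K_{j-1}$, the matrix $P(c,0,0)$ lies between $0$ and a multiple of $P(\bar c,0,0)$. So it is supported in the first diagonal block. Also, for every $h$, both $(\bar c,h,t)$ and $(t\bar c,h,1)$ lie in $K_j$ when $t$ is large. So each diagonal block of $P(0,h,0)$ is at least $-I$ for all $h$, and by linearity it vanishes. Setting $h=0$ shows that $Q$ is a monomial pencil on $K_{j-1}$.

Next, fix $\xi$ and put $u(c):=(c,U(c)\xi,\langle U(c)\xi,\xi\rangle)$. The matrix $P(u(c))$ is linear in $c$ and positive semidefinite on $K_{j-1}$. Hence its kernel is the same for all interior $c$. This kernel has dimension $m$, so by (18) it is
$$\big\{\big(-Q(c)^{-1}R(U(c)\xi)w,\ w\big):w\in\mathbb R^m\big\}.$$
Comparing with $c=\bar c$, and using the second block row there, we obtain
$$R(U(c)\xi)=Q(c)R(\xi),\qquad R(\xi)^TR(\xi)=\|\xi\|^2I_m. \tag{19}$$

Write $x=(c_0,h_0,t_0)$. Apply the induction hypothesis to the pencil $Q\oplus U$ and the point $c_0$. It gives $g_0\in\operatorname{Aut}(K_{j-1})$ and a matrix $G_Q\oplus G_U$. Here $G_Q$ and $G_U$ are the same polynomial in the values of $Q$ and of $U$, respectively. So (19) implies $R(G_Uh)=G_QR(h)$.

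Put $\beta:=\lambda_j(x)^{1/2}$ and $\xi:=U(c_0)^{-1}h_0$. Consider the two maps, familiar from the work of Vinberg [23] and Rothaus [18],
$$\begin{aligned}
g_1(c,h,t)&:=(g_0c,\ \beta G_Uh,\ \beta^2t),\\
g_2(c,h,t)&:=\big(c,\ h+U(c)\xi,\ t+2\langle h,\xi\rangle+\langle U(c)\xi,\xi\rangle\big).
\end{aligned}$$
By (16), both are automorphisms of $K_j$, and $g_2g_1x^{(j)}=x$. Using (18), (19) and the polarization of the second identity in (19), we get $P(g_iz)=G_iP(z)G_i^T$, where
$$G_1:=\begin{pmatrix}G_Q&0\\0&\beta I_m\end{pmatrix},\qquad G_2:=\begin{pmatrix}I&0\\R(\xi)^T&I_m\end{pmatrix}=I+P(v)P(0,\xi,0).$$
The matrix $G_1$ is a polynomial in $P(v)$ and the matrices $P(c,0,0)$. So $g:=g_2g_1$ and $G:=G_2G_1$ satisfy the claim. This completes the induction. $\square$
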